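# Two-Step Superlinear Convergence of an Infeasible Predictor-Corrector Interior Point Algorithm using the HKM Direction under a One-Sided Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the infeasible predictor-corrector algorithm of Potra and Sheng, with the dual HKM direction, on monotone semi-definite linear complementarity problems (SDLCPs) that have a strictly complementary solution. Sim proved that it converges superlinearly on linear semi-definite feasibility problems if the starting point satisfies certain equations. We show that these equations force the problem to be strictly feasible, and that the convergence is then Q-quadratic. Our main result replaces both the feasibility structure and the restriction on the starting point by one linear condition on the problem. For a semi-definite program with a complementary optimal pair, this condition and strict complementarity together are equivalent to a local Lipschitz error bound for the dual optimal set alone. Under this condition, for every starting point and all steplengths that the algorithm allows, the iterates converge, and the duality gap converges two-step Q-superlinearly with R-order at least $\sqrt2$. Examples show that $\sqrt2$ is best possible, that "two-step" cannot be omitted, and that the condition cannot be dropped. We also prove that the sufficient conditions of Potra and Sheng and of Sim for one-step Q-superlinear convergence are necessary.

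**Keywords:** Semi-definite linear complementarity problem; Linear semi-definite feasibility problem; Interior point method; Superlinear convergence; HKM direction; Error bound.

## 1 Introduction.

The predictor-corrector method of Mizuno, Todd and Ye [8] converges quadratically on linear programs [18]. On semi-definite programs (SDPs), and more generally on monotone semi-definite linear complementarity problems (SDLCPs), its local behavior depends on the search direction. For the AHO direction, fast convergence is known under strict complementarity [5, 6]; see also [3]. A recent higher-order AHO method replaces strict complementarity by a regularity condition on the predictor [9].

The HKM direction is harder to analyze, as an example of Kojima, Shida and Shindoh [4] first showed. They obtained superlinear convergence on nondegenerate problems by shrinking the neighborhood of the central path. Luo, Sturm and Zhang [7] also use a shrinking neighborhood, with a symmetric direction and without nondegeneracy.

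With fixed neighborhoods and one corrector step, Potra and Sheng [12, 13] gave sufficient conditions for superlinear convergence. Sim [15] gave another, in terms of off-central paths. These conditions concern the generated sequence, so they do not say in advance on which problems the algorithm is fast. The main theorem of [15] identifies one such class. It consists of the strictly complementary linear semi-definite feasibility problems, with a starting point that satisfies certain linear equations. The NT direction is treated in [16]. In [17], the algorithm is applied to a homogeneous model of a feasibility problem, from a strictly feasible dual point computed beforehand, and the analysis is reduced to [15].

In this paper, we keep the algorithm of [12, 15] unchanged. In particular, we keep its whole range of steplengths, up to the longest step in the outer neighborhood. For monotone problems with a strictly complementary solution, we prove the following.

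1. Under a linear condition on the problem (Assumption 2.2), every run converges two-step Q-superlinearly, with R-order at least $\sqrt2$ (Theorem 4.2). This covers every SDP with a complementary optimal pair whose dual optimal set has a local Lipschitz error bound. It therefore covers every feasible linear matrix inequality with such a bound, whether or not it is strictly feasible (Theorem 5.1).
2. The hypothesis of [15, Theorem 5.1] holds only for strictly feasible problems. On these, we improve its conclusion to Q-quadratic convergence (Corollary 5.1).
3. The sufficient conditions of [13] and [15, Theorem 4.3] are both equivalent to one-step Q-superlinear convergence (Theorem 4.1).

The conclusion in the first item concerns two steps, and this is unavoidable. Example 4.1 satisfies Assumption 2.2 and has a run that is not one-step Q-superlinear, so the conditions of [13, 15] fail on that run. The same example shows that the order $\sqrt2$ is exact.

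The closest hypothesis that we know is the sharp dual optimum assumed by Nesterov and Tunçel [11]. Their results hold for more general cones. However, they assume strict feasibility and a unique dual solution, and their algorithm is a dual method that tightens its neighborhood. We need none of these three features. Our separate treatment of large and small variables follows an idea used for polyhedral problems by Bonnans and Gonzaga [1] and by Gonzaga and Tapia [2]. The block scaling is the one used in [14, 15].

Section 2 states the problem and the algorithm. Section 3 estimates the two steps of an iteration. Section 4 contains the convergence theorems, and Section 5 applies them to SDPs.

### 1.1 Notations and Common Definitions.

We write $S^n$, $S^n_+$ and $S^n_{++}$ for the symmetric, positive semi-definite and positive definite matrices of order $n$. We put $X\bullet Y=\mathrm{Tr}(X^TY)$, $\|X\|=(X\bullet X)^{1/2}$ and $\mathrm{sym}(W)=(W+W^T)/2$. A block diagonal matrix is written $\mathrm{Diag}(W_1,W_2)$.

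The relation $f=O(g)$ means $\|f\|\le cg$ for a constant $c$. For positive scalars, $f=\Theta(g)$ means $f=O(g)$ and $g=O(f)$. Unless stated otherwise, constants may depend on the problem, the starting point and the neighborhood sizes. They never depend on the iteration or on the steplengths.

Let $\tau_k\downarrow0$. The convergence is *Q-superlinear* if $\tau_{k+1}/\tau_k\to0$, *two-step Q-superlinear* if $\tau_{k+2}/\tau_k\to0$, and *Q-quadratic* if $\tau_{k+1}=O(\tau_k^2)$. Its *R-order* is $\liminf_k(\ln(1/\tau_k))^{1/k}$.

## 2 Definitions of a SDLCP and the Algorithm.

Let $\mathcal A,\mathcal B:S^n\to\Re^{n(n+1)/2}$ be linear. The SDLCP is the system
$$XY=0,\qquad \mathcal A(X)+\mathcal B(Y)=q,\qquad X,Y\in S^n_+. \tag{1}$$
Put $L=\{(U,V):\mathcal A(U)+\mathcal B(V)=0\}$. Throughout Sections 2–4, we make the assumptions of [15].

**Assumption 2.1** *(a) $U\bullet V\ge0$ for all $(U,V)\in L$.*

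*(b) The map $(X,Y)\mapsto\mathcal A(X)+\mathcal B(Y)$ is onto.*

*(c) System (1) has a solution $(X^*,Y^*)$ with $X^*+Y^*\succ0$.*

After an orthogonal change of basis, $X^*=\mathrm{Diag}(X^*_{11},0)$ and $Y^*=\mathrm{Diag}(0,Y^*_{22})$, with $X^*_{11},Y^*_{22}\succ0$. All matrices are partitioned in this way, and one of the two blocks may be empty. The next assumption is used only where it is mentioned.

**Assumption 2.2** *If $(U,V)\in L$, $U_{22}=0$ and $V_{11}=0$, then $V_{12}=0$.*

Nothing is required of $U_{12}$, and in this sense the assumption is one-sided. Proposition 5.1 identifies it with an error bound.

For $\beta,\tau>0$, let
$$\mathcal N(\beta,\tau)=\{(X,Y)\in S^n_{++}\times S^n_{++}:\|Y^{1/2}XY^{1/2}-\tau I\|\le\beta\tau\}.$$
The dual HKM direction $(U,V)$ at $(X,Y,\tau)$ solves
$$U+\mathrm{sym}(XVY^{-1})=\sigma\tau Y^{-1}-X, \tag{2}$$
$$\mathcal A(U)+\mathcal B(V)=-(1-\sigma)(\mathcal A(X)+\mathcal B(Y)-q). \tag{3}$$
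It is the *predictor* for $\sigma=0$ and the *corrector* for $\sigma=1$. Equation (2) is [15, (23)], multiplied on both sides by $Y^{-1/2}$ and halved.

**Algorithm 2.1** ([12]; [15, Algorithm 4.1]) *Fix $\beta_2^2/(2(1-\beta_2)^2)\le\beta_1<\beta_2<1/2$. Take $(X_0,Y_0)\in\mathcal N(\beta_1,\tau_0)$, where $\tau_0=X_0\bullet Y_0/n$. For $k=0,1,\ldots$:*

*(a1) Compute the predictor $(U,V)$ at $(X_k,Y_k,\tau_k)$. Put*
$$\delta_k=\frac{\|Y_k^{1/2}UVY_k^{-1/2}\|}{\tau_k},\qquad \alpha_1=\frac{2}{1+\sqrt{1+4\delta_k/(\beta_2-\beta_1)}},$$
$$\alpha_2=\sup\{\tilde\alpha\in[0,1):(X_k+\alpha U,Y_k+\alpha V)\in\mathcal N(\beta_2,(1-\alpha)\tau_k)\ \text{for all }\alpha\in[0,\tilde\alpha]\}.$$

*(a2) Choose any $\alpha\in[\alpha_1,\alpha_2]$. Put $(\bar X_k,\bar Y_k)=(X_k+\alpha U,Y_k+\alpha V)$, $s_k=1-\alpha$ and $\tau_{k+1}=s_k\tau_k$. If $\alpha=1$, stop with a solution of (1).*

*(a3) Add the corrector at $(\bar X_k,\bar Y_k,\tau_{k+1})$ to $(\bar X_k,\bar Y_k)$ to obtain $(X_{k+1},Y_{k+1})$.*

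A *run* is an infinite sequence generated in this way. Put
$$(\dot X,\dot Y)=(X_0-X^*,Y_0-Y^*)/\tau_0.$$

**Definition 2.1** *For $0<\tau\le\tau_0$, a $\tau$-point is a pair $(X,Y)\in\mathcal N(\beta_2,\tau)$ such that*
$$(X,Y)-(X^*,Y^*)-\tau(\dot X,\dot Y)\in L. \tag{4}$$

Relation (4) says that the residual of the linear equation in (1) is $\tau/\tau_0$ times its initial value.

**Theorem 2.1** ([12, Theorem 2.6]; [15, Theorem 4.1]) *Algorithm 2.1 is well defined. Each $(X_k,Y_k)$ is a $\tau_k$-point lying in $\mathcal N(\beta_1,\tau_k)$.*

By the choice of $\alpha$, the pair $(\bar X_k,\bar Y_k)$ is a $\tau_{k+1}$-point. The gap $X_k\bullet Y_k$ is $\Theta(\tau_k)$ and the residual is $O(\tau_k)$, so we state all rates for $\tau_k$. The definition of $\alpha_1$ gives
$$s_k\le1-\alpha_1=\alpha_1^2\delta_k/(\beta_2-\beta_1). \tag{5}$$

## 3 An Investigation on System (2), (3).

Given $\tau$, let $t=\sqrt\tau$ and $D=\mathrm{Diag}(I,tI)$. We scale points, and likewise directions, by
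$$\tilde X=D^{-1}XD^{-1}=\begin{pmatrix}X_{11}&X_{12}/t\\X_{12}^T/t&X_{22}/\tau\end{pmatrix},\qquad \tilde Y=\frac{DYD}{\tau}=\begin{pmatrix}Y_{11}/\tau&Y_{12}/t\\Y_{12}^T/t&Y_{22}\end{pmatrix}.$$
This scaling fixes $(X^*,Y^*)$, maps $\mathcal N(\beta,\tau)$ onto $\mathcal N(\beta,1)$, and turns (2) into the same equation with $\tau=1$. Also, $\tilde U\bullet\tilde V=U\bullet V/\tau$, and the quantity $\delta$ of step (a1) equals $\|\tilde Y^{1/2}\tilde U\tilde V\tilde Y^{-1/2}\|$.

The first proposition is standard; compare [14, 15].

**Proposition 3.1** *The scaled $\tau$-points lie in a fixed compact subset of $S^n_{++}\times S^n_{++}$. The scaled predictors and correctors at these points are bounded. In every run, $\alpha_1$ is bounded away from zero, and hence $\tau_k\to0$.*

**Proof:** Let $(\hat X,\hat Y)=(X^*,Y^*)+\tau(\dot X,\dot Y)$. For some $c>0$, we have $\hat X\succeq c\,\mathrm{Diag}(I,\tau I)$ and $\hat Y\succeq c\,\mathrm{Diag}(\tau I,I)$. By (4) and monotonicity,
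$$c\tau(\mathrm{Tr}\,\tilde X+\mathrm{Tr}\,\tilde Y)\le X\bullet\hat Y+\hat X\bullet Y\le X\bullet Y+\hat X\bullet\hat Y=O(\tau).$$
Together with $\tilde X\succeq\frac12\tilde Y^{-1}$ and $\tilde Y\succeq\frac12\tilde X^{-1}$, this proves the first claim.

The pair $(U,V)+(1-\sigma)(X-X^*,Y-Y^*)$ belongs to $L$. Its scaled version $(U',V')$ therefore satisfies
$$U'\bullet V'\ge0,\qquad U'+\mathrm{sym}(\tilde XV'\tilde Y^{-1})=O(1).$$
Taking the inner product with $V'$ gives $\|V'\|^2=O(\|V'\|)$. So $V'$ and $U'$ are bounded, and therefore so are $\tilde U$, $\tilde V$ and $\delta$. **QED**

We define the *large part* and the *small part* of a pair by
$$P(U,V)=\mathrm{Diag}(U_{11},V_{22}),\qquad Q(U,V)=\mathrm{Diag}(V_{11},U_{22}).$$
Let
$$M=\{P(U,V):(U,V)\in L,\ Q(U,V)=0,\ U_{12}=V_{12}=0\},$$
and let $M^\perp$ be its orthogonal complement among the block diagonal symmetric matrices.

**Proposition 3.2** *For $(U,V)\in L$,*
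$$Q(U,V)\in M^\perp,\qquad \mathrm{dist}(P(U,V),M)=O(\|Q(U,V)\|+\|U_{12}\|+\|V_{12}\|).$$
*Under Assumption 2.2, we also have $V_{12}=O(\|Q(U,V)\|)$.*

**Proof:** If $W=\mathrm{Diag}(W_1,W_2)\in M$, then $(\mathrm{Diag}(W_1,0),\mathrm{Diag}(0,W_2))\in L$. Adding $h$ times this pair to $(U,V)$ gives $U\bullet V+hW\bullet Q(U,V)\ge0$ for every real $h$. Hence $W\bullet Q(U,V)=0$.

For the two estimates, recall that if $T_1,T_2$ are linear maps on $L$ with $\ker T_2\subseteq\ker T_1$, then $T_1z=O(\|T_2z\|)$. The required inclusions are the definition of $M$ and Assumption 2.2. **QED**

For a $\tau$-point, write $P=P(\tilde X,\tilde Y)$ and $Q=Q(\tilde X,\tilde Y)$. Put $P^*=P(X^*,Y^*)$ and $Q_0=Q(\dot X,\dot Y)$.

**Proposition 3.3** *Every $\tau$-point satisfies*
$$Q\in Q_0+M^\perp,\qquad \mathrm{dist}(P-P^*,M)=O(t),\qquad \tilde X_{12}\bullet\tilde Y_{12}\ge-O(t).$$
*Under Assumption 2.2, it also satisfies $\tilde Y_{12}=O(t)$.*

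**Proof:** Let $(U,V)$ be the element of $L$ in (4). Its large part is $P-P^*+O(t^2)$, and its small part is $\tau(Q-Q_0)$. Its off-diagonal blocks are $t\tilde X_{12}+O(t^2)$ and $t\tilde Y_{12}+O(t^2)$. Proposition 3.2 gives all claims except the inequality. It also gives $P(U,V)\bullet Q(U,V)=O(t^3)$, so
$$0\le U\bullet V=2t^2\,\tilde X_{12}\bullet\tilde Y_{12}+O(t^3).$$
**QED**

For the rest of this section, Assumption 2.2 holds, and we omit the tildes on scaled matrices. We attach three numbers to a $\tau$-point:
$$e=\|X_{12}\|+t,\qquad d=\|P^{1/2}QP^{1/2}-I\|,\qquad \lambda=\min_{Q'\in Q_0+M^\perp}\|P^{1/2}Q'P^{1/2}-I\|.$$
All three are bounded, and $\lambda\le d$. On the compact set of Proposition 3.1, $d$ is a Lipschitz function of $(P,Q)$. The minimizers $Q'$ are bounded there, so $\lambda$ is a Lipschitz function of $P$ alone.

For $i=1,2$, let $\mathcal H_i(W)=\mathrm{sym}(X_{ii}WY_{ii}^{-1})$. Define
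$$\mathcal K\,\mathrm{Diag}(W_1,W_2)=\mathrm{Diag}(\mathcal H_1^{-1}(W_1),\mathcal H_2(W_2)).$$
The operator $\mathcal K$ is self-adjoint, uniformly bounded and uniformly positive definite. For block diagonal $F$ and for $G\in M^\perp$, it follows that
$$\|F\|+\|G\|=O(\|\mathcal KF+G\|+\mathrm{dist}(F,M)). \tag{6}$$
To see this, take the inner product of $\mathcal KF+G$ with the projection of $F$ onto $M$.

**Proposition 3.4** *Let $(U,V)$ be the scaled predictor or corrector at a $\tau$-point, with large part $\Delta P$ and small part $\Delta Q$. Put $\nu=1$ for the predictor, and $\nu=\|\Delta P\|+\|\Delta Q\|$ for the corrector. Then*
$$\mathcal K\Delta P+\Delta Q=\sigma P^{-1}-Q+O(te\nu+t^2), \tag{7}$$
$$X_{12}+U_{12}=-\tfrac12\left(Y_{11}^{-1}V_{11}X_{12}+X_{12}V_{22}Y_{22}^{-1}\right)+O(t), \tag{8}$$
$$\Delta Q+(1-\sigma)Q\in M^\perp,\qquad \mathrm{dist}(\Delta P,M)=O(te). \tag{9}$$

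**Proof:** The unscaled direction plus $(1-\sigma)\tau(\dot X,\dot Y)$ lies in $L$. Its small part is $\tau(\Delta Q+(1-\sigma)Q_0)=O(\tau\nu)$. Propositions 3.2 and 3.3 give the inclusion in (9), and also $V_{12}=O(t\nu)$.

Since $Y_{12}=O(t)$, we have $(Y^{-1})_{12}=O(t)$ and $(Y^{-1})_{ii}=Y_{ii}^{-1}+O(t^2)$. Expand the $(i,i)$ block of $XVY^{-1}$. Every term other than $X_{ii}V_{ii}(Y^{-1})_{ii}$ has two off-diagonal factors and is $O(te\nu)$. Thus (2) gives
$$U_{ii}+\mathcal H_i(V_{ii})=\sigma Y_{ii}^{-1}-X_{ii}+O(te\nu+t^2).$$
Apply $\mathcal H_1^{-1}$ to the equation for $i=1$, using $\mathcal H_1(X_{11}^{-1})=Y_{11}^{-1}$ and $\mathcal H_1(Y_{11})=X_{11}$. This proves (7).

The $(1,2)$ block of (2) is (8). In particular, $U_{12}=O(e)$. Proposition 3.2 now gives the distance estimate in (9). **QED**

We first estimate the predictor step. A bar marks quantities at the predicted point, which is scaled with its own parameter $s\tau$. In particular, $\bar t=t\sqrt s$.

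**Proposition 3.5** *For every steplength $\alpha=1-s<1$ allowed in step (a2),*
$$s=O(e),\qquad e=O(\sqrt s+t),\qquad \bar t\bar e=O(te),$$
$$\bar\lambda\le\lambda+O(te),\qquad \bar d\le d+O(te/s).$$
*If $X^*\succ0$ or $Y^*\succ0$, then $s=O(\tau)$.*

**Proof:** By (6), (7) and (9),
$$\Delta P=O(te),\qquad Q+\Delta Q=O(te). \tag{10}$$
Hence $V=\mathrm{Diag}(-Y_{11},0)+O(t)$. Equation (8) then gives $U_{12}=-\frac12X_{12}+O(t)$, so $U=\mathrm{Diag}(0,-X_{22})+O(e)$. Therefore $UV=O(e)$, and $s=O(e)$ by (5).

After rescaling, the predicted point satisfies
$$\bar P=P+\alpha\Delta P,\qquad \bar Q=Q+\frac\alpha s(Q+\Delta Q),\qquad \sqrt s\,\bar X_{12}=\left(1-\frac\alpha2\right)X_{12}+O(t).$$
The first two relations and (10) give the bounds on $\bar\lambda$ and $\bar d$. The third gives $\bar t\bar e=O(te)$. It also gives $e=O(\sqrt s+t)$, because $\bar X_{12}$ is bounded.

If $X^*\succ0$ or $Y^*\succ0$, then $e=t$ and $\Delta P$ is the whole of $U$ or of $V$. So $UV=O(t^2)$ by (10), and $s=O(\tau)$. **QED**

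The factor $1/s$ in the bound on $\bar d$ is the main difficulty. A very long predictor step can undo the centering of the small part. It hardly changes $\lambda$, however. The next proposition will show that the corrector contracts $\lambda$ throughout the outer neighborhood, for every allowed $\beta_2$.

**Proposition 3.6** *Suppose $d\le1/2$. Let $F\in M$ and $G\in M^\perp$ be the unique solution of $\mathcal KF+G=P^{-1}-Q$. Then*
$$\left\|\mathrm{sym}\left(P^{-1/2}(P+F)(Q+G)P^{1/2}\right)-I\right\|\le0.97\,\lambda. \tag{11}$$

**Proof:** Apply the congruence by $P^{-1/2}$ to $P$, $F$ and $M$, and the congruence by $P^{1/2}$ to $Q$, $Q_0$, $G$ and $M^\perp$. After a further block diagonal orthogonal similarity, we may assume
$$P=I,\qquad Q=\mathrm{Diag}(\omega_1,\ldots,\omega_n),\qquad \sum_i(\omega_i-1)^2\le\frac14.$$
Now $\mathcal K$ multiplies entry $(i,j)$ by the harmonic mean of $\omega_i,\omega_j$ in the first block, and by their arithmetic mean in the second. Since $Q+G=I-\mathcal KF$, the matrix inside the norm in (11) equals
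$$\mathcal JF+\mathrm{sym}(FG),\qquad\text{where }\mathcal JF=\mathrm{sym}(FQ)-\mathcal KF.$$
We may assume $F\ne0$.

The operator $\mathcal J$ vanishes on the second block. On the first, it multiplies entry $(i,j)$ by $(\omega_i-\omega_j)^2/(2(\omega_i+\omega_j))$, which lies in $[0,1/4]$. For $1/2\le x\le y\le3/2$,
$$\frac{2xy}{x+y}-\frac{(x-y)^2}{2(x+y)}-x=\frac{(y-x)(3x-y)}{2(x+y)}\ge0.$$
Thus all eigenvalues of $\mathcal K-\mathcal J$ are at least $1/2$.

Put $\gamma=F\bullet\mathcal JF/\|F\|^2\in[0,1/4]$, and let $Q'$ attain the minimum that defines $\lambda$. Since $F$ is orthogonal to $G$ and to $Q-Q'$,
$$\left(\gamma+\tfrac12\right)\|F\|^2\le F\bullet\mathcal KF=F\bullet(I-Q')\le\lambda\|F\|. \tag{12}$$
Also,
$$\|\mathcal JF\|\le\tfrac12\sqrt\gamma\,\|F\|\le\left(\gamma+\tfrac1{16}\right)\|F\|. \tag{13}$$

Next, $\|\mathcal KF-F\|\le\frac12\|F\|$, so the angle between $F$ and $\mathcal KF$ is at most $\pi/6$. As $G$ is orthogonal to $F$, its distance from the line through $\mathcal KF$ is at least $\frac{\sqrt3}2\|G\|$. Since $\|\mathcal KF+G\|=d\le1/2$, we get $\|G\|\le1/\sqrt3$.

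Let $F',G'$ be symmetric matrices of norm one with $F'\bullet G'=0$. Then $4\,\mathrm{sym}(F'G')=(F'+G')^2-(F'-G')^2$. This is a difference of two positive semi-definite matrices of trace $2$, so its norm is at most $\sqrt8$. Consequently,
$$\|\mathrm{sym}(FG)\|\le\|F\|\,\|G\|/\sqrt2\le\|F\|/\sqrt6. \tag{14}$$

We have $1/16+1/\sqrt6<0.471$. By (12)–(14), the left side of (11) is at most
$$\frac{\gamma+0.471}{\gamma+0.5}\,\lambda\le\frac{0.721}{0.75}\,\lambda\le0.97\,\lambda.$$
**QED**

We can now estimate the corrector step. The subscript $+$ marks the corrected point, for which $t_+=\bar t$.

**Proposition 3.7** *We have*
$$d_+=O\left((\bar\lambda+\bar t\bar e)(\bar d+\bar t\bar e)+\bar t^{\,2}\right),\qquad e_+=O\left(\bar e(\bar d+\bar t\bar e)+\bar t\right).$$
*If $\bar t$ is sufficiently small, then also $\lambda_+\le0.97\,\bar\lambda+O(\bar t)$.*

**Proof:** We omit the bars. By (6), (7) and (9), $\nu=O(d+te)$. The bound on $e_+$ follows from (8).

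Let $Q'$ attain the minimum that defines $\lambda$, and write (7) as
$$\mathcal K\Delta P+(\Delta Q+Q-Q')=P^{-1}-Q'+O(te).$$
Then (6) gives $\Delta P=O(\lambda+te)$.

If $Q=P^{-1}$, then $\mathcal KW=P^{-1}WP^{-1}$. In general, therefore, $\mathcal KW=P^{-1}WP^{-1}+O(d\|W\|)$. Also,
$$P_+^{-1}=P^{-1}-P^{-1}\Delta P\,P^{-1}+O(\|\Delta P\|^2).$$
Comparing this with (7), we obtain
$$Q_+-P_+^{-1}=O(d\|\Delta P\|+\|\Delta P\|^2+te\nu+t^2).$$
This proves the bound on $d_+$.

For the last claim, replace $Y$ by its block diagonal part in $Y^{1/2}XY^{1/2}-I$. This changes the matrix by $O(t)$, and the block diagonal part of the result has norm $d$. Hence $d\le\beta_2+O(t)\le1/2$ for small $t$. Take $F,G$ from Proposition 3.6. By (6), (7) and (9), $\Delta P=F+O(t)$.

Put $W=P^{-1/2}P_+(Q+G)P^{1/2}-I$. This matrix is similar to $P_+^{1/2}(Q+G)P_+^{1/2}-I$, and $Q+G\in Q_0+M^\perp$. The usual symmetrization inequality [10] and (11) give
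$$\lambda_+\le\left(\mathrm{Tr}(W^2)\right)^{1/2}\le\|\mathrm{sym}(W)\|\le0.97\,\lambda+O(t).$$
**QED**

## 4 Conditions for Superlinear Convergence.

We first settle the status of the known conditions. Sim's condition on off-central paths [15, (44)] is equivalent to $\delta_k\to0$, by [15, Proposition 4.3] and the proof of [15, Theorem 4.3]. The condition of Potra and Sheng [13] is $X_kY_k/\sqrt{\tau_k}\to0$.

**Theorem 4.1** *Under Assumption 2.1, the following are equivalent for every run:*

*(i) $\tau_{k+1}/\tau_k\to0$;*

*(ii) $\delta_k\to0$;*

*(iii) $X_kY_k/\sqrt{\tau_k}\to0$.*

**Proof:** That (iii) implies (ii) is [15, Proposition 4.5], and (ii) implies (i) by (5).

Assume (i). Let $(X,Y,U,V)$ be an accumulation point of the scaled iterates and predictors, and put $W=X+U$, $Z=Y+V$. Then $(W,Z)$ is a limit of predicted points scaled with $\tau_k$. These points stay bounded when scaled with $\tau_{k+1}$, and $s_k\to0$. Hence $W=\mathrm{Diag}(W_{11},0)$ and $Z=\mathrm{Diag}(0,Z_{22})$.

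Put $X'=Y^{1/2}XY^{1/2}$, $W'=Y^{1/2}WY^{1/2}$ and $Z'=Y^{-1/2}ZY^{-1/2}$. Then $W'Z'=0$, and (2) gives $W'+\mathrm{sym}(X'Z')=X'$. Choose an orthonormal basis that diagonalizes $W'$ and $Z'$, and let $z_i$ be the eigenvalues of $Z'$. In this basis,
$$X'_{ij}\left(1-\frac{z_i+z_j}2\right)=W'_{ij}.$$
The diagonal equations show that $z_i\in\{0,1\}$. The others show that $X'_{ij}=0$ when $z_i\ne z_j$. So $X'$ commutes with $Z'$, and $X'=W'+X'Z'$. Equivalently, $XY=WY+XZ$.

The $(2,1)$ block of $WY+XZ$ is zero, so $X_{12}=-Y_{11}^{-1}Y_{12}X_{22}$. Proposition 3.3 gives $X_{12}\bullet Y_{12}\ge0$, which forces $X_{12}=Y_{12}=0$. Thus the off-diagonal blocks of the unscaled iterates are $o(\sqrt{\tau_k})$, and (iii) follows from Proposition 3.1. **QED**

No weaker condition can therefore guarantee one-step Q-superlinear convergence. Our main theorem gives fast convergence without requiring these conditions.

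**Theorem 4.2** *Under Assumptions 2.1 and 2.2, every run of Algorithm 2.1 has the following properties.*

*(a) The iterates converge to a strictly complementary solution of (1). Its large part is the unique minimizer of $Q_0\bullet P-\ln\det P$ over the positive definite matrices in $P^*+M$.*

*(b) We have*
$$\frac{\tau_{k+2}}{\tau_{k+1}}\le O\!\left(\frac{\tau_k}{\sqrt{\tau_{k+1}}}\right)+o(1). \tag{15}$$
*In particular, $\tau_k$ converges two-step Q-superlinearly.*

*(c) The R-order of $\tau_k$ is at least $\sqrt2$. Hence, as $\epsilon\downarrow0$, the gap and the residual fall below $\epsilon$ within $(2+o(1))\log_2\ln(1/\epsilon)$ iterations.*

*(d) If $X^*\succ0$ or $Y^*\succ0$, then $\tau_k$ converges Q-quadratically.*

**Proof:** The subscript $k$ marks the quantities of Section 3 at the $k$th iterate. Part (d) is contained in Proposition 3.5.

(a) Propositions 3.5 and 3.7 give $\lambda_{k+1}\le0.97\lambda_k+O(t_k)$ for large $k$. Hence $\lambda_k\to0$. By Propositions 3.1 and 3.3, any accumulation point $P$ of $P_k$ satisfies
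$$P\succ0,\qquad P\in P^*+M,\qquad P^{-1}\in Q_0+M^\perp.$$
These are the optimality conditions of the stated strictly convex problem, so $P_k$ converges. All other blocks of the unscaled iterates tend to zero.

(b) Put
$$\phi_k=d_k+t_ke_k,\qquad \theta_k=\phi_k+\min\{1,t_ke_k/s_k\}.$$
Propositions 3.5 and 3.7 give $d_{k+1}=O(\lambda_k+t_k)$, so $\phi_k\to0$. By Proposition 3.5 and the boundedness of $\bar d_k$,
$$\bar\lambda_k+\bar t_k\bar e_k=O(\phi_k),\qquad \bar d_k+\bar t_k\bar e_k=O(\theta_k).$$
Proposition 3.7 therefore yields
$$e_{k+1}=O(\theta_k+t_{k+1}),\qquad \phi_{k+1}=O(\phi_k\theta_k+\tau_{k+1}). \tag{16}$$
Since $e_k=O(\sqrt{s_k}+t_k)$ and $t_ke_k\le\phi_k$, we also have
$$\theta_k=O\left(\max\left\{\phi_k,\ \min\left\{1,\frac{t_k}{\sqrt{s_k}},\frac{\phi_k}{s_k}\right\}\right\}\right). \tag{17}$$
Thus $s_{k+1}=O(e_{k+1})\le O(t_k/\sqrt{s_k})+o(1)$, which is (15). Multiplying by $s_k\le1$ shows that $s_ks_{k+1}\to0$.

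(c) From $s_k=O(e_k)$ we get $t_k=O(\theta_k)$ and $s_kt_k=O(\phi_k)$. Hence $\tau_{k+1}=s_kt_k^2=O(\phi_k\theta_k)$, and (16) becomes
$$\phi_{k+1}=O(\phi_k\theta_k). \tag{18}$$
Either $\tau_k$ or $\phi_k$ may decrease only slightly in a given iteration, so we follow the product of their logarithms. For large $k$, the numbers
$$\xi_k=-\ln t_k,\qquad \eta_k=-\ln\phi_k,\qquad \zeta_k=-\ln\sqrt{s_k}$$
are positive. By (17) and (18), there is a constant $c>0$ such that
$$\xi_{k+1}=\xi_k+\zeta_k,\qquad \eta_{k+1}\ge\eta_k+g_k-c,$$
where $g_k=\min\{\eta_k,\max\{0,\ \xi_k-\zeta_k,\ \eta_k-2\zeta_k\}\}\ge0$.

Dropping the subscript, we claim that
$$(\xi+\zeta)(\eta+g)\ge2\xi\eta. \tag{19}$$
This is clear if $g=\eta$ or $\zeta\ge\xi$. Otherwise, $\zeta<\xi$, $g\ge\xi-\zeta$ and $g\ge\eta-2\zeta$. If $\eta\le\xi+\zeta$, the first bound on $g$ gives
$$(\xi+\zeta)(\eta+g)-2\xi\eta\ge(\xi-\zeta)(\xi+\zeta-\eta)\ge0.$$
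If $\eta>\xi+\zeta$, the second gives
$$(\xi+\zeta)(\eta+g)-2\xi\eta\ge2\zeta(\eta-\xi-\zeta)\ge0.$$
This proves (19).

It follows that $\xi_{k+1}\eta_{k+1}\ge2(1-c/\eta_k)\xi_k\eta_k$ for large $k$. Since $\eta_k\to\infty$, we get $\liminf(\xi_k\eta_k)^{1/k}\ge2$. Finally, $\phi_k\ge t_k^2$, so $\eta_k\le2\xi_k$. Hence $\liminf\xi_k^{1/k}\ge\sqrt2$. **QED**

By (15), a late iteration can be slow only if the preceding one reduced $\tau$ quadratically. The next example shows that this does happen, and that (c) is sharp.

**Example 4.1** *Consider the $2\times2$ SDP $\min\{X_{22}:X_{11}=1,\ X\succeq0\}$, whose dual constraints are $Y_{12}=0$ and $Y_{22}=1$. It satisfies Assumptions 2.1 and 2.2. For all allowed $\beta_1,\beta_2$:*

*(i) some run with $\alpha=\alpha_2$ throughout has R-order exactly $\sqrt2$;*

*(ii) some run has $\limsup\tau_{k+1}/\tau_k>0$.*

**Proof:** We use starting points with $X_{11}=Y_{22}=1$ and $Y_{12}=\tau_0\le1$. The scaled $\tau$-points then have the form
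$$X=\begin{pmatrix}1&u\\u&x\end{pmatrix},\qquad Y=\begin{pmatrix}z+t^2&t\\t&1\end{pmatrix}.$$
From $\frac12Y^{-1}\preceq X\preceq\frac32Y^{-1}$, we get $1/2\le z\le3/2$. These points thus lie in a compact set independent of the start. All constants in this proof depend only on $\beta_1,\beta_2$.

Solving (2), (3) for the corrector gives
$$z_+=1,\qquad x_+=1+O(t_+),\qquad u_++t_+=\frac{(\bar z-1)(\bar u+\bar t)}{2\bar z}. \tag{20}$$
We start with $z=1$ and $x=1-t^2-2ut$, which is allowed when $u$ and $t$ are small. So every iterate has $z=1$ and $x=1+O(t)$.

Put $\kappa=x-u^2$. At an iterate, the predictor is
$$U=\begin{pmatrix}0&(t\kappa-u)/2\\(t\kappa-u)/2&-x-t^2\kappa\end{pmatrix},\qquad V=\begin{pmatrix}ut-1-t^2&-t\\-t&0\end{pmatrix}.$$
Hence
$$\bar z=1+\frac{\alpha t(u+st)}s,\qquad \bar u=\frac{(1-\alpha/2)u+\alpha t\kappa/2}{\sqrt s},\qquad \bar x=x-\frac{\alpha t^2\kappa}s. \tag{21}$$
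We claim that, when $|u|$ and $t/|u|$ are below a small constant,
$$1-\alpha_1=\Theta(|u|),\qquad 1-\alpha_2=\Theta(u^2),\qquad |u_++t_+|=\Theta(tu^2s^{-3/2}). \tag{22}$$
The first relation follows from (5), since $UV=O(|u|)$ and $(UV)_{21}=u/2+O(t)$. For the second, the boundedness of $\bar u$ gives $u^2=O(1-\alpha_2)$. Conversely, if $s\ge cu^2$ with $c\ge1$, the point (21) is within $O(t+c^{-1/2})$ of $(I,I)$. It therefore lies in $\mathcal N(\beta_2,1)$ when $c$ is large. The third relation follows from (20) and (21).

In particular, the step $\alpha_2$ gives
$$t_+=\Theta(t|u|),\qquad |u_+|=\Theta(t/|u|). \tag{23}$$

(i) Take $u_0=t_0^{\sqrt2-1}$, and put $w_k=(-\ln t_k,-\ln|u_k|)^T$. While (23) applies,
$$w_{k+1}=\sqrt2\,Rw_k+O(1),\qquad R=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
The matrix $R$ is orthogonal and $Rw_0=w_0$, so $w_k=2^{k/2}(w_0+O(1))$. If $t_0$ is small, induction shows that $|u_k|$ and $t_k/|u_k|$ stay small. Hence (23) always applies, and the R-order is $\sqrt2$.

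(ii) Fix a large $K$, then a sufficiently small $t_0$, and take $u_0=K^2t_0$. Use $\alpha_2$ for even $k$, and $s_k=|u_k|/K$ for odd $k$.

Suppose $k$ is even and $|u_k|=\Theta(K^2t_k)$. By (23), $|u_{k+1}|=\Theta(K^{-2})$. By (22), the value $s_{k+1}=|u_{k+1}|/K$ lies between $1-\alpha_2$ and $1-\alpha_1$, so it is allowed. Again by (22),
$$|u_{k+2}+t_{k+2}|/t_{k+2}=\Theta(u_{k+1}^2/s_{k+1}^2)=\Theta(K^2).$$
The constants here are those of (22), so they do not accumulate, and the induction continues. Thus $s_k=\Theta(K^{-3})$ for all odd $k$. **QED**

## 5 Superlinear Convergence for a Class of SDPs.

Let $A_1,\ldots,A_m\in S^n$ be linearly independent, with span $\mathcal R$. Consider
$$(\mathcal P)\quad\min\{C\bullet X:A_i\bullet X=b_i,\ i=1,\ldots,m,\ X\succeq0\},$$
$$(\mathcal D)\quad\max\Big\{b^Ty:Y(y):=C-\sum_iy_iA_i\succeq0\Big\}.$$
Their optimality conditions form a SDLCP with $L=\mathcal R^\perp\times\mathcal R$, which satisfies Assumption 2.1(a), (b). A *complementary optimal pair* is a solution of this SDLCP. Assumption 2.2 becomes
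$$V\in\mathcal R,\ V_{11}=0\quad\Longrightarrow\quad V_{12}=0. \tag{24}$$
Linear semi-definite feasibility problems are the cases $C=0$ and $b=0$.

Let $\mathcal F$ be the optimal set of $(\mathcal D)$, and $v^*$ its optimal value. We say that $(\mathcal D)$ has a *local Lipschitz error bound* if there are $\kappa>0$ and a point $y^*$ in the relative interior of $\mathcal F$ such that, for all $y$ near $y^*$,
$$\mathrm{dist}(y,\mathcal F)\le\kappa\left(\mathrm{dist}(Y(y),S^n_+)+\max\{0,v^*-b^Ty\}\right). \tag{25}$$

**Proposition 5.1** *Suppose a complementary optimal pair exists. Then $(\mathcal D)$ has a local Lipschitz error bound if and only if Assumption 2.1(c) and (24) hold.*

**Proof:** Assume (25). Choose the basis so that $Y^*=Y(y^*)=\mathrm{Diag}(0,Y^*_{22})$ with $Y^*_{22}\succ0$. Since $y^*$ is in the relative interior of $\mathcal F$, the first block row of $Y(y)$ vanishes for all $y\in\mathcal F$. Let $X^\circ=\mathrm{Diag}(X^\circ_{11},0)$ be primal optimal.

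Take $V=-\sum_iw_iA_i$ with $V_{11}\succeq0$ and $X^\circ\bullet V=0$. Then $b^Tw=0$. By the Schur complement test, $Y^*+hV+\mathrm{Diag}(ch^2I,0)\succeq0$ for a constant $c$ and all small $h>0$. So (25) gives $\mathrm{dist}(y^*+hw,\mathcal F)=O(h^2)$, which forces $V_{11}=0$ and $V_{12}=0$. In particular, (24) holds for this partition.

We have also shown that the subspace $\{V_{11}:V\in\mathcal R,\ X^\circ\bullet V=0\}$ contains no nonzero positive semi-definite matrix. By separation, it is orthogonal to some $Z\succ0$. Hence $\mathrm{Diag}(Z-aX^\circ_{11},0)\in\mathcal R^\perp$ for some real $a$. For small $h>0$, the matrix $\mathrm{Diag}((1-ha)X^\circ_{11}+hZ,0)$ is then primal feasible and strictly complementary to $Y^*$.

Conversely, assume Assumption 2.1(c) and (24), with $Y^*=Y(y^*)$. Near $y^*$, the set $\mathcal F$ coincides with the affine subspace $\{y:Y(y)_{11}=0\}$. So $y^*$ is in its relative interior, and $\mathrm{dist}(y,\mathcal F)=O(\|Y(y)_{11}\|)$ near $y^*$. The function
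$$W\mapsto\mathrm{dist}(W,\{W':W'\succeq0\})+\max\{0,X^*_{11}\bullet W\}$$
is continuous, positively homogeneous, and zero only at $W=0$. It therefore dominates a positive multiple of $\|W\|$. Since $v^*-b^Ty=X^*_{11}\bullet Y(y)_{11}$, taking $W=Y(y)_{11}$ gives (25). **QED**

**Theorem 5.1** *Suppose a SDP has a complementary optimal pair and $(\mathcal D)$ has a local Lipschitz error bound. Then, for every allowed starting point and all allowed steplengths, Algorithm 2.1 either stops at a solution or generates iterates that converge to a strictly complementary solution. In the second case, the gap converges two-step Q-superlinearly, with R-order at least $\sqrt2$.*

*In particular, with $b=0$, this holds for every feasible linear matrix inequality $Y(y)\succeq0$ that satisfies $\mathrm{dist}(y,\mathcal F)\le\kappa\,\mathrm{dist}(Y(y),S^n_+)$ near a relative interior point of its solution set $\mathcal F$.*

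**Proof:** Combine Proposition 5.1 and Theorem 4.2. When $b=0$, the matrix $X=0$ and any feasible $y$ give a complementary optimal pair. **QED**

Interchanging $X$ and $Y$ in the algorithm gives the same result for the primal HKM direction, with (24) replaced by
$$U\in\mathcal R^\perp,\ U_{22}=0\quad\Longrightarrow\quad U_{12}=0. \tag{26}$$

We now compare this with [15, Theorem 5.1], which assumes strict complementarity. For $C=0$, its condition (51) on the starting point says that $A\bullet X_0=0$ for all $A\in\mathcal R$ with $A_{11}=0$ and $A_{12}=0$. For $b=0$, its condition (52) says that $B\bullet Y_0=0$ for all $B\in\mathcal R^\perp$ with $B_{12}=0$ and $B_{22}=0$.

**Corollary 5.1** *Under the hypotheses of [15, Theorem 5.1], we have $X^*\succ0$ in the case $C=0$, and $Y^*\succ0$ in the case $b=0$. In both cases, every run converges Q-quadratically.*

**Proof:** If $C=0$, then $Y^*\in\mathcal R$, so the condition gives $Y^*\bullet X_0=0$. As $X_0\succ0$, we get $Y^*=0$, and hence $X^*\succ0$. If $b=0$, then $X^*\in\mathcal R^\perp$, and the same argument gives $Y^*\succ0$. In both cases there is no off-diagonal block, so Assumption 2.2 holds and Theorem 4.2(d) applies. **QED**

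**Remark 5.1** *Conditions (24) and (26) hold well beyond the case covered by Corollary 5.1.*

- *Condition (24) holds whenever $V\mapsto V_{11}$ is injective on $\mathcal R$. An instance is the inequality*
$$\begin{pmatrix}y_1&y_2&y_1\\y_2&-y_1&y_2\\y_1&y_2&1\end{pmatrix}\succeq0,$$
*with $X^*=\mathrm{Diag}(I_2,0)$. It is not strictly feasible, so no starting point satisfies the hypothesis of [15, Theorem 5.1].*
- *Condition (24) holds for solvable linear programs written as SDPs with diagonal data. The starting point need not be diagonal.*
- *Condition (26) holds for the max-cut relaxation, with constraints $X_{ii}=1$, whenever it has a strictly complementary solution with $X^*=xx^T$. Indeed, $U_{22}=0$ means $U=xw^T+wx^T$ in the original basis, and $U_{ii}=2x_iw_i=0$ forces $w=0$.*

The last example shows that the error bound in Theorem 5.1 cannot be replaced by strict complementarity alone, even for a feasibility problem. The difficulty is of the kind pointed out in [4].

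**Example 5.1** *Let $b=0$ and $Y(y)=\begin{pmatrix}0&y\\y&1\end{pmatrix}$. Strict complementarity holds, with $X^*=\mathrm{Diag}(1,0)$, but (24) fails. Start from $X_0=I$ and $Y_0=\begin{pmatrix}1&v_0\\v_0&1\end{pmatrix}$, where $0<v_0\le\beta_1/\sqrt2$, and always take $\alpha=\alpha_2$. Then $\inf_k\tau_{k+1}/\tau_k>0$.*

**Proof:** The scaled $\tau$-points are $X=\mathrm{Diag}(x_1,x_2)$ and $Y=\begin{pmatrix}1&v\\v&1\end{pmatrix}$. For these,
$$\|Y^{1/2}XY^{1/2}-I\|^2=(x_1-1)^2+(x_2-1)^2+2x_1x_2v^2.$$
Solving (2), (3) shows that the corrector restores $x_1+x_2=2$ and gives
$$v_+=\bar v\,(\bar x_1+\bar x_2-2)/(\bar x_1+\bar x_2).$$
At an iterate with $v\neq0$, put $h=x_1x_2v^2/(2(1-v^2))=\Theta(v^2)$. The predictor gives
$$\bar x_1=x_1+\alpha h,\qquad \bar x_2=x_2-\alpha h/s,\qquad \bar v=(1-\alpha x_1/2)\,v/\sqrt s.$$
Let $w=|v|/\sqrt s$. Since $1-\alpha x_1/2\ge x_2/2$, we have $|\bar v|=\Theta(w)$. As $|\bar v|<1$, it follows that $w=O(1)$ and $\alpha_2<1$.

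The predicted point thus lies on the boundary of the outer neighborhood, so $\beta_2\le\beta_1+O(w+w^2)$. Hence $w=\Theta(1)$, that is, $s=\Theta(v^2)$. Since $\bar x_1+\bar x_2-2=-\alpha^2h/s$, we get $|v_+|=\Theta(w^3)=\Theta(1)$. Therefore $s_k=\Theta(1)$ for all $k\ge1$. **QED**

We close with a remark on the scope of the examples.

**Remark 5.2** *Example 5.1 shows that Assumption 2.2 cannot be deleted from Theorem 4.2. We do not claim that it is necessary on each individual problem. Example 4.1 shows that $\sqrt2$ is the exact worst-case R-order over the SDPs of Theorem 5.1. We have not determined the worst-case order within the subclass of feasibility problems.*
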